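# HOW MANY SCENARIOS DOES ROBUST OPTION MODELLING NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutgens and Sturm protect each scenario of an option tracking model against errors in the mean returns. We show that this also prevents overfitting of the scenarios, with no limit on the number of options or the size of the positions. Suppose that the scenarios are independent and equally weighted, that each option is written on one of $n$ assets, and that the uncertainty set contains a ball of radius $\rho$ around the true log means. If the log returns lie, with high probability, in a cube of side $R\ge\rho$, then order $n^{5/4}R/\rho$ scenarios suffice, up to logarithms. The reported error then essentially bounds the true mean square error outside a small fixed fraction of outcomes. For lognormal returns with standard deviation at least $\rho$ in every direction, order $nR/\rho$ suffices. For small $\rho/R$ there are markets that attain both bounds, up to logarithms.

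*Key words and phrases.* Robust Optimization, Stochastic Programming, Options, Sample Complexity, Optimal Transport.

## 1. Introduction

Options on many strikes can reproduce almost any function of their underlying. An optimizer that fits such a portfolio to finitely many scenarios may therefore adapt it to the accidents of the sample, and report a tracking error that will not be achieved.

Lutgens and Sturm [LS02, Section 4] mention this danger and then treat a different one, the estimation error in the mean returns. They evaluate each scenario at its worst mean in an ellipsoid. In their experiments the classical portfolios hold very large option positions with a sawtooth payoff, and the robust portfolios are smoother. We ask whether robustness against the mean also removes the first danger, and how many scenarios this takes when the supply of strikes is unlimited.

The known guarantees do not give the answer. The bounds of scenario optimization grow with the number of decision variables, and hence with the number of options [CG08]. This remains so when each scenario is replaced by a ball [EI06]. Guarantees based on covering the distribution by such balls avoid this dependence, but for a given small radius they need exponentially many scenarios in $n$ [BSS22, BSS23]. Margin bounds [Lau23] and bounds for additive models [Mat18] restrict a norm of the solution, here the size of the positions.

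The closest ideas come from adversarial learning. The optimal general rates there are stated in terms of the VC dimension [HS26], which is infinite in our problem. Shattering of whole perturbation sets was introduced in [MHS19] and related to the partial concept classes of [AHHM21] in [AHM22]. We use a one-sided version of this notion. Rounding to a grid, in the spirit of [APU23], bounds it by order $n^{3/2}R/\rho$; see Section 2.

Our main contribution is the correct order, up to logarithms. Under the assumptions in the abstract it is $n^{5/4}R/\rho$ for the worst distribution and $nR/\rho$ in the lognormal case. The proof splits any large set of points into two weighted groups such that, on every axis, one group can be transported onto the other. The main difficulty is that each individual point must stay within its own budget $\rho$.

Section 2 states the model. Section 3 develops the transport argument, and Section 4 applies it to benchmark tracking. Section 5 gives the matching examples.

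## 2. Problem description: scenarios and shattering

There are $n$ risky assets with returns
$$r=\mu\circ e^{\varepsilon},\tag{1}$$
where products and exponentials are taken componentwise, and the residual $\varepsilon$ has law $P$. The vector $\mu>0$ is unknown, and is believed to lie in
$$\mathcal U=\{\nu\in\Re^n_+ \mid \|C(\nu-\hat\mu)\|\le\theta\}.\tag{2}$$
A portfolio $(x,x')$ holds cash, stocks, and calls and puts on single underlyings. Its return is $f(r;x,x')$, and its discrepancy from the benchmark is $D(r)=g^Tr-f(r;x,x')$.

Draw scenarios $\varepsilon_1,\dots,\varepsilon_\kappa$ independently from $P$. With equal weights, the robust model of [LS02, (45)] minimizes $t_0$ subject to
$$t_0\ge\Big(\frac1\kappa\sum_{k=1}^\kappa t_k^2\Big)^{1/2},\qquad t_k\ge|D(\nu\circ e^{\varepsilon_k})|\ \text{ for all }\nu\in\mathcal U,\ k=1,\dots,\kappa,\tag{3}$$
a budget constraint, and possibly further restrictions on the portfolio.

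We say that $\mu$ has *margin* $\rho>0$ if $\mu\circ e^w\in\mathcal U$ whenever $\|w\|\le\rho$. Since $|e^v-1|\le2|v|$ for $|v|\le1$, any $\mu$ with $\|C(\mu-\hat\mu)\|\le\theta/2$ has margin
$$\rho=\min\Big\{1,\ \frac{\theta}{4\|C\operatorname{diag}(\mu)\|}\Big\}.\tag{4}$$

Let $\mathcal H$ be the space of all functions $h(z)=\sum_{j=1}^nh_j(z_j)$ with continuous $h_j$, and put
$$h^+(z)=\max_{\|w\|\le\rho}h(z+w).$$
For any portfolio, $h(z)=D(\mu\circ e^z)$ belongs to $\mathcal H$. If $\mu$ has margin $\rho$, then (3) implies
$$t_k\ge\max_{\|w\|\le\rho}|h(\varepsilon_k+w)|.\tag{5}$$

A finite family of points $(z_i)_{i\in A}$ in $\Re^n$ is *shattered* if for every $S\subseteq A$ there is $h\in\mathcal H$ with
$$h(z_i)>0\ \text{ for }i\in S,\qquad h^+(z_i)\le0\ \text{ for }i\notin S.$$
Subfamilies of a shattered family are shattered.

An elementary bound is obtained by replacing each $h_j$ by its maxima on intervals of length $\rho/\sqrt n$. The resulting function lies between $h$ and $h^+$. On a cube of side $R\ge\rho$ it belongs to a fixed linear space of dimension $O(n^{3/2}R/\rho)$, and this dimension bounds the size of a shattered family in the cube.

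Unless stated otherwise, $c$ denotes a positive absolute constant that may change between occurrences.

## 3. Transport to bound the size of shattered families

For $a\in\Re^A$, let $A_+$ and $A_-$ be the sets of indices with positive and negative weight. For $Q\subseteq A$, put
$$m_\pm(Q)=\sum_{i\in Q\cap A_\pm}|a_i|,\qquad a(Q)=m_+(Q)-m_-(Q).$$
The set $Q$ is *balanced* if $a(Q)=0$. A *transport* is a stochastic matrix $(p_{ii'})$, with $i\in A_-$ and $i'\in A_+$, such that $\sum_i|a_i|p_{ii'}=a_{i'}$.

We need three lemmas. The first is a variant of Radon's argument, combined with a Shapley–Folkman rounding.

**Lemma 1.** *Let $a\ne0$, and let $p^1,\dots,p^n$ be transports. Suppose that $(z_{ij}-z_{i'j})^2\le\rho^2/2$ whenever $p^j_{ii'}>0$, and that*
$$\sum_{j=1}^n\sum_{i'\in A_+}p^j_{ii'}(z_{ij}-z_{i'j})^2\le\rho^2/2\quad\text{for all }i\in A_-.\tag{6}$$
*Then $(z_i)_{i\in A}$ is not shattered.*

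*Proof.* Suppose that $h$ realizes $S=A_+$, and fix $i\in A_-$. Maximize $\sum_{j,i'}q_{ji'}h_j(z_{i'j})$ over probability vectors $q_1,\dots,q_n$ that satisfy (6) in place of the rows $p^j_i$ and are supported within the supports of these rows.

This linear program has $n+1$ constraints. In a basic optimal solution, at most one $q_j$ is therefore not a point mass. Replace that one by its best atom. The objective does not decrease, and we obtain a point within distance $\rho$ of $z_i$. Hence
$$\sum_{j,i'}p^j_{ii'}h_j(z_{i'j})\le h^+(z_i)\le0.$$
Multiplying by $|a_i|$ and summing over $A_-$ gives $\sum_{i'\in A_+}a_{i'}h(z_{i'})\le0$, a contradiction. □

We will impose equations $a(Q)=0$ while deleting indices from $A$. After a deletion, each equation is restricted to the remaining indices. Let $\Pi$ denote the orthogonal projector onto the current solution space in $\Re^A$. The next proof uses a determinant as potential, as is done for outlier removal in [DV04].

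**Lemma 2.** *Start with $N$ indices and no equations. Add at most $d$ equations and delete indices, in any order. Then at most $d\log_2(2N)$ deletions remove an index with $\Pi_{ii}<1/2$.*

*Proof.* Let $\Lambda\subseteq\mathbb Z^A$ be the lattice generated by the indicator vectors of the equations. Let $V$ be its squared covolume in its own span. Initially $V=1$, and $V$ is always a positive integer. Adding an equation raises the rank by at most one and multiplies $V$ by at most $N$.

Deleting $i$ projects $\Lambda$ along the unit vector $e_i$. If $\Pi_{ii}>0$, the projection is injective on the span of $\Lambda$. For a basis matrix $U$ with $i$th row $u^T$, we have
$$\det(U^TU-uu^T)=\det(U^TU)\,\Pi_{ii},$$
so $V$ is multiplied by $\Pi_{ii}\le1$.

If $\Pi_{ii}=0$, then $\Lambda\cap\Re e_i=\mathbb Zbe_i$ for an integer $b\ge1$. The rank drops by one and $V$ is divided by $b^2$.

Thus at most $d$ deletions have $\Pi_{ii}=0$, and at most $d\log_2N$ have $0<\Pi_{ii}<1/2$. □

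The weights will be a Gaussian vector in the solution space, a device from discrepancy theory; see [LM15].

**Lemma 3.** *Suppose that $A\neq\emptyset$ and $\Pi_{ii}\ge1/2$ for all $i\in A$. Let at most $J$ subsets of $A$ be given, and let $\lambda\ge2\ln(4J)$. Then the equations have a solution with no zero entry such that each given subset $Q$ satisfies*
$$|a(Q)|\le\sqrt{\lambda|Q|},\qquad m_+(Q)+m_-(Q)\ge|Q|/2-\sqrt{\lambda|Q|}.\tag{7}$$

*Proof.* Take $a=\Pi\zeta$ with $\zeta$ standard normal. Then $a(Q)$ is centred normal with variance at most $|Q|$. The sum $\sum_{i\in Q}|a_i|$ is $\sqrt{|Q|}$-Lipschitz in $\zeta$ and has mean at least $|Q|/\sqrt\pi$. By Gaussian concentration, (7) fails for some $Q$ with probability at most $3Je^{-\lambda/2}<1$. Almost surely no entry is zero. □

Given $s>0$, divide each axis into *root cells* $[ks,(k+1)s)$, $k\in\mathbb Z$. Bisecting these $l$ times gives the cells of *level* $l$. We identify a cell $Q$ on axis $j$ with the set of current indices $i$ for which $z_{ij}\in Q$. Thus $|Q|$ counts indices, and we write $s_Q$ for the width. A cube of side $R$ meets at most
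$$d=n(R/s+2)$$
root cells.

**Theorem 1.** *If $N\ge1$ points in a cube of side $R\ge\rho$ are shattered, then*
$$N\le c\,n^{5/4}(R/\rho)\ln(2nN).$$

*Proof.* Take $s=\rho/(2n^{1/4})$, so that $d\le4n^{5/4}R/\rho$. Use the levels $0,\dots,L$, where $L=\lceil\frac14\log_2n\rceil$. Then $ns^24^{-L}\le\rho^2/4$, and at most $n^2N$ cells are nonempty. Put $\lambda=2\ln(4n^2N)$.

Require every root cell to be balanced. Define the *load* of an index by
$$b_i=\sum_{Q\ni i}s_Q^2/\sqrt{|Q|},$$
where the sum runs over all axes and levels. Delete indices one at a time, as long as some index has $\Pi_{ii}<1/2$ or $b_i>\rho^2/(160\sqrt\lambda)$.

We first show that no index survives. Otherwise, apply Lemma 3 to the nonempty cells of the surviving set. Then
$$\gamma_Q:=\frac{|a(Q)|}{m_+(Q)+m_-(Q)}\le4\sqrt{\lambda/|Q|}.\tag{8}$$
This follows from (7) if $|Q|\ge16\lambda$, and from $\gamma_Q\le1$ otherwise.

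On each axis we use the dyadic coupling of [DSS13]. Let $i\in A_-$ lie in the cells $Q_0\supseteq\dots\supseteq Q_L$, and start at $Q_0$. From $Q_l$ with $l<L$, proceed to $Q_{l+1}$ with probability
$$\min\Big\{1,\ \frac{m_+(Q_{l+1})}{m_-(Q_{l+1})}\cdot\frac{m_-(Q_l)}{m_+(Q_l)}\Big\}.\tag{9}$$
Otherwise stop, and draw a positive index from the other half of $Q_l$. On reaching $Q_L$, draw a positive index from $Q_L$. All draws are proportional to $a$. Only cells with $m_+>0$ are entered or drawn from.

Consider a cell whose halves carry shares $\alpha,1-\alpha$ of its negative mass and shares $\alpha',1-\alpha'$ of its positive mass. If we start there with $i$ drawn proportionally to $|a_i|$, the output lies in the first half with probability $\min\{\alpha,\alpha'\}+(\alpha'-\alpha)_+=\alpha'$. By induction from level $L$ upwards, the output is distributed proportionally to $a$ in that cell. Since root cells are balanced, the procedure defines a transport.

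The inequality $1-uv\le(1-u)_++(1-v)_+$ for $u,v\ge0$ shows that the probability of stopping at $Q_l$ is at most $2\gamma_{Q_l}+2\gamma_{Q_{l+1}}$. The displacement is then at most $s_{Q_l}=2s_{Q_{l+1}}$. By (8), the left side of (6) is at most
$$10\sum_{Q\ni i}s_Q^2\gamma_Q+ns^24^{-L}\le40\sqrt\lambda\,b_i+\rho^2/4\le\rho^2/2.$$
Each single displacement is at most $s\le\rho/2$. Lemma 1 now contradicts shattering.

So all $N$ indices are deleted. Let $N_Q$ be the initial size of $Q$. The loads at the times of deletion sum to
$$\sum_Qs_Q^2\sum_{k=1}^{N_Q}k^{-1/2}\le2\sum_{l\ge0}s^24^{-l}\sqrt{2^ld\cdot nN}\le\rho^2\sqrt{dN}.$$
Here we applied Cauchy–Schwarz to the at most $2^ld$ nonempty cells of level $l$, whose sizes sum to $nN$. Hence at most $160\sqrt{\lambda dN}$ deletions are caused by a large load. With Lemma 2,
$$N\le d\log_2(2N)+160\sqrt{\lambda dN},$$
and the theorem follows. □

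We say that $P$ has a *normal component* $\sigma$ if $\varepsilon=y+\sigma\zeta$, with $\zeta$ standard normal in $\Re^n$ and independent of $y$. For $N(0,\Sigma)$ we may take $\sigma^2=\lambda_{\min}(\Sigma)$. Samples from such a law leave few gaps, so that mass can be passed between neighbours. This removes the factor $n^{1/4}$.

**Theorem 2.** *Let $z_1,\dots,z_M$, $M\ge2$, be drawn independently from a law with normal component $\sigma\ge\rho$. Let $R\ge\rho$, $0<\delta<1$ and $\ell=\ln(2nM/\delta)$. With probability at least $1-2\delta$, every shattered subfamily in a cube of side $R$ has at most $c\,n(R/\rho)\ell^2$ members.*

*Proof.* Take $H=\lceil2^{16}\ell^2\rceil$ and $s=\rho/(6\sqrt H)$, so that $d\le cn\ell R/\rho$.

*Gaps are rare.* Write $z_i=y_i+\sigma\zeta_i$. Condition on all $y_i$ and on the root cell of every $z_{ij}$. The coordinates remain independent. With probability at least $1-\delta$, each of these cells contains a point within $\sigma\sqrt{2\ell}$ of the corresponding $y_{ij}$. Assume this. The conditional log density of $z_{ij}$ then varies on its cell by at most $s(\sigma\sqrt{2\ell}+s)/\sigma^2\le\ln2$. Hence each subcell of level $l$ has conditional probability at least $2^{-l-1}$.

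Consider an ordered list of $N$ distinct indices, a level $l\ge1$, and a root cell containing at least $4^lH$ members of the list. Call a level $l$ subcell *thin* if it contains fewer than $2^lH/8$ of the last $4^lH$ of these members.

For $k$ specified subcells of this kind, the total count is a sum of independent Bernoulli variables with mean at least $k2^lH/2$. By the Chernoff bound, all $k$ are thin with probability at most $e^{-k2^lH/8}$. There are at most $e^{N\ell}$ lists, each with at most $nM\le e^\ell$ candidate subcells at level $l$. Take $k=\lceil64N\ell/(2^lH)\rceil$. The probability that some list of length $N$ has $k$ thin cells at level $l$ is at most
$$\exp(N\ell+k\ell-k2^lH/8)\le e^{-3N\ell}.$$
Sum over $N,l\le M$. Except with probability $\delta$, every list of any length $N$ has at most
$$\sum_{l\ge1}64N\ell/(2^lH)=64N\ell/H\tag{10}$$
thin cells in total.

*Deletion.* Take a shattered subfamily of size $N\geq 1$ in the cube, and require every root cell to be balanced. For a root cell $Q$, let $l_Q$ be the largest $l\ge1$ with $4^lH\le|Q|$, or $0$ if there is none. In both cases $|Q|<4^{l_Q+1}H$. The *pieces* of $Q$ are its subcells of level $l_Q$. A piece is *sparse* if $l_Q\ge1$ and it contains fewer than $2^{l_Q}H/8$ current indices.

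Whenever a piece is sparse, require the parts of $Q$ to the left of its two endpoints to be balanced. Delete indices one at a time, updating these equations, as long as some index has $\Pi_{ii}<1/2$ or
$$b_i:=\sum_{\text{root cells }Q\ni i}1/|Q|>1.$$
List the indices in order of deletion, followed by any survivors. The current set is always a final segment of this list, so every piece that is ever sparse is thin. By (10), at most $d+128N\ell/H$ equations are imposed.

*No index survives.* Otherwise, apply Lemma 3 to the pieces of the nonempty root cells and to the parts of these cells left of each piece. There are at most $2nN$ such sets, so we may take $\lambda=4\ell\le2^{-14}H$.

Let $Q$ be a root cell with $l=l_Q\ge1$, and let $W$ be a piece of $Q$ that is not sparse. Then $|W|\ge64\lambda$, and (7) gives
$$m_\pm(W)\ge|W|/4-\sqrt{\lambda|W|}\ge|W|/8\ge2^lH/64.$$
The imbalance of the part of $Q$ left of $W$ is at most $\sqrt{\lambda4^{l+1}H}\le2^lH/64$.

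Write $F_\pm(v)$ for the positive and negative mass in $Q$ to the left of $v$. For every piece $[v,v')$ we obtain
$$F_-(v)\le F_+(v'),\qquad F_+(v)\le F_-(v').$$
For a sparse piece this holds because $F_-(v)=F_+(v)$.

The monotone transport within $Q$ therefore moves mass only to the same or an adjacent piece. This is trivially true also when $l_Q=0$. Every squared displacement in $Q$ is at most $4s^24^{-l_Q}\le16s^2H/|Q|$. For a given index these bounds sum to $16s^2Hb_i<\rho^2/2$, so Lemma 1 contradicts shattering.

*Counting.* All indices are thus deleted. Their loads at deletion sum to at most $d(1+\ln N)$. By Lemma 2,
$$N\le(d+128N\ell/H)\log_2(2N)+d(1+\ln N)\le4d\ell+N/2.$$
Hence $N\le8d\ell$. □

## 4. Application: benchmark tracking

We use the quasi-polynomial Sauer lemma for partial concept classes of Alon, Hanneke, Holzman and Moran [AHHM21]. In our notation it reads as follows.

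**Lemma 4.** *Suppose that among $z_1,\dots,z_M$, $M\ge2$, no subfamily of more than $N\ge1$ points is shattered. Then there is a collection $\mathcal S$ of index sets, with $\ln|\mathcal S|\le cN\ln^2M$, that has the following property. For each $h\in\mathcal H$, some $S\in\mathcal S$ contains every $i$ with $h(z_i)>0$ and no $i$ with $h^+(z_i)\le0$.*

**Theorem 3.** *Let $\mathcal B$ be a cube of side $R\ge\rho$ with $P(\varepsilon\notin\mathcal B)\le\beta_0$. Let $0<\eta\le1$, $0<\delta<1$ and $\ell=\ln(4n\kappa/\delta)$. Put*
$$\Delta=n^{5/4}(R/\rho)\,\ell^3.$$
*If $P$ has a normal component $\sigma\ge\rho$, we may instead put*
$$\Delta=n(R/\rho)\,\ell^4.$$
*Let $\beta=\beta_0+c\Delta/(\eta\kappa)$. With probability at least $1-\delta$ over the scenarios, the following holds for all sets of options on single underlyings, all solutions of (3), and all $\mu$ with margin $\rho$:*
$$P\big(|D(\mu\circ e^\varepsilon)|>\tau\big)\le(1+\eta)\frac{\#\{k\ge1\mid t_k>\tau\}}{\kappa}+\beta\quad\text{for all }\tau\ge0.\tag{11}$$
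*In particular, if $\beta<1$ and $\phi$ is the quantile function of the true tracking error $|D(\mu\circ e^\varepsilon)|$, then*
$$\int_0^{1-\beta}\phi(u)^2\,du\le(1+\eta)\,t_0^2.\tag{12}$$

*Proof.* We use the symmetrization of [VC71]. For $h\in\mathcal H$ and $\tau\ge0$, let
$$E=\{z\in\mathcal B\mid|h(z)|>\tau\},\qquad E^+=\{z\in\mathcal B\mid\max_{\|w\|\le\rho}|h(z+w)|>\tau\}.$$
Let $\hat P$ be the empirical law of the scenarios, and put $b=\beta-\beta_0$. By (5), it suffices for (11) to bound by $\delta$ the probability that some pair $(h,\tau)$ satisfies
$$P(E)>(1+\eta)\hat P(E^+)+b.\tag{13}$$
By uniform approximation on compact sets, a countable family of pairs is enough to detect this event.

Suppose that (13) holds, and let $\hat P'$ be the empirical law of a second, independent sample of size $\kappa$. By Chebyshev's inequality, with probability at least $1/2$,
$$\hat P'(E)\ge P(E)-\sqrt{2P(E)/\kappa}\ge(1-\eta/4)P(E)-\frac2{\eta\kappa}.$$
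Since we may assume $b\ge8/(\eta\kappa)$, this gives
$$\hat P'(E)\ge(1+\eta/2)\hat P(E^+)+b/2.\tag{14}$$

Apply Theorem 1 or Theorem 2 to those of the $2\kappa$ points that lie in $\mathcal B$. Then apply Lemma 4 to $h-\tau$ and $-h-\tau$, and take unions. Except with probability $\delta/4$, we obtain a collection of at most $e^{c'\Delta}$ index sets, where $c'$ is absolute. For every $(h,\tau)$, one of these sets $S$ includes all sample points in $E$ and only points in $E^+$.

Let $S$ contain $u$ points of the second sample and $v$ of the first. Then (14) implies $u\ge(1+\eta/2)v+b\kappa/2$, and hence
$$u-v\ge\eta|S|/5+2b\kappa/5.\tag{15}$$

Now fix the $2\kappa$ points and the collection, and exchange the $k$th points of the two samples independently with probability $1/2$. This preserves the distribution. For a fixed $S$, the difference $u-v$ becomes a sum of at most $|S|$ independent signs. By Hoeffding's inequality and $(x+y)^2\ge4xy$, (15) has probability at most $e^{-4\eta b\kappa/25}$.

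The probability of (13) is therefore at most
$$2\big(\delta/4+e^{c'\Delta-4\eta b\kappa/25}\big).$$
As $\Delta\ge\ln(4/\delta)$, this is at most $\delta$ when the constant in $\beta$ is large enough. This proves (11).

The left side of (12) equals $\int_0^\infty2\tau\,(P(|D|>\tau)-\beta)_+\,d\tau$. By (11), it is at most $(1+\eta)\kappa^{-1}\sum_{k\geq1}t_k^2\le(1+\eta)t_0^2$. □

Consider the calibration of [LS02], with $\varepsilon\sim N(0,\Sigma)$ and $C^TC=T\Sigma^{-1}$ for $T$ historical observations. Put $\sigma^2=\lambda_{\min}(\Sigma)$ and $\bar\sigma^2=\max_j\Sigma_{jj}$. Assume $0<\sigma\le1$, $\theta\le\sqrt T$, $\max_j\mu_j\le2$ and $\|C(\mu-\hat\mu)\|\le\theta/2$.

By (4), we may take $\rho=\theta\sigma/(8\sqrt T)$. The choice $R=2\bar\sigma\sqrt{2\ln(2n\kappa)}$ gives $\beta_0\le1/\kappa$. For fixed $\beta$, $\eta$ and $\delta$, and up to logarithms, it then suffices to draw
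$$\kappa\approx\frac{n\sqrt T}{\theta}\cdot\frac{\bar\sigma}{\sigma}$$
scenarios, whatever the number of options.

## 5. Markets that attain the bounds

Let the benchmark be an asset $0$ that cannot be traded. The portfolio may use cash, $n$ stocks, and calls on these stocks. All $n+1$ returns are independent, so useful tracking is impossible.

We choose $\mu$ such that all mean returns equal one, let cash return one, and price the calls at their expected payoffs. The budget constraint is then $\mathbb Ef=1$. In (2) we take $\hat\mu=\mu$, $C=\operatorname{diag}(\mu)^{-1}$ and $\theta=\rho/2$, with $\rho\le1$. Then $\mu$ has margin $\rho/4$, and every point of $\mathcal U$ has the form $\mu\circ e^w$ with $\|w\|\le\rho$.

For $0<\sigma\le1/4$ we consider two laws.

- **(a)** The residual is $\varepsilon\sim N(0,\sigma^2I)$.
- **(b)** The benchmark return is $1\pm\sigma$ with equal probabilities. The residuals $\varepsilon_j$ of the $n$ stocks are uniform on $\{0,\sigma/q,\dots,(q-1)\sigma/q\}$.

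Law (b) is supported in a cube of side $3\sigma$.

**Theorem 4.** *For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Let $\rho\le c_\gamma\sigma$, and suppose that*
$$\kappa\le c_\gamma\,\frac{n\sigma}{\rho}\ \text{ in case (a)},\qquad\kappa\le c_\gamma\,\frac{n^{5/4}\sigma}{\rho\,\ln^{1/4}(n\sigma/\rho)}\ \text{ in case (b)}.$$
*Then there is a finite set of calls, and in case (b) an integer $q$, such that with probability at least $1/2$ the robust model has optimal value at most $\gamma\sigma$. Yet every portfolio has $P(|D(r)|\ge\sigma/2)\ge1/2$.*

*Proof.* The last assertion follows from independence. It is immediate in case (b). In case (a), the density of $r_0$ is at most $e^{\sigma^2}/(\sigma\sqrt{2\pi})<1/(2\sigma)$.

Fix a small $\alpha\in(0,1/4)$, to be chosen in terms of $\gamma$, and put $\ell=\ln(n\sigma/\rho)$. Let $q$ be the largest odd integer not exceeding
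$$\alpha\sigma/\rho\ \text{ in case (a)},\qquad\alpha(\sigma/\rho)(n/\ell)^{1/4}\ \text{ in case (b)}.$$
If $c_\gamma$ is small in terms of $\alpha$, then $q\ge3$, $\ell\ge1$, $\rho\le\alpha\sigma$ and $\kappa\le\alpha^2n(q-1)$. The constants in $O(\cdot)$ below are absolute.

Let $u(z)=\Phi(z/\sigma)$ in case (a), where $\Phi$ is the standard normal distribution function. Let $u(z)=z/\sigma$ in case (b). Put $u_{kj}=u(\varepsilon_{kj})$ and
$$\psi(v)=\frac2{q-1}\sum_{l=1}^{(q-1)/2}\cos(2\pi lv).$$
Then $\psi(0)=1$ and $|\psi|\le1$. In both cases, for fixed $v$, the variable $\psi(v-u_{kj})$ has mean zero and variance $1/(q-1)$.

Let $1+Y_k$ be the benchmark return in scenario $k$. Then $\mathbb EY_k=0$ and $\mathbb EY_k^2\le2\sigma^2$. Consider the payoff $1+F$, where
$$F(z)=\sum_{j=1}^nF_j(u(z_j)),\qquad F_j(v)=\frac1n\sum_{k=1}^\kappa Y_k\,\psi(v-u_{kj}).$$
It satisfies the budget constraint. By independence,
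$$\mathbb E\,(F(\varepsilon_k)-Y_k)^2=\frac{(\kappa-1)\,\mathbb EY_1^2}{n(q-1)}\le2\alpha^2\sigma^2.\tag{16}$$
Varying the mean over $\mathcal U$ changes the benchmark by at most $2\rho(1+Y_k)$, which has mean square $O(\alpha^2\sigma^2)$. It remains to bound
$$\omega_k=\max_{\|w\|\le\rho}|F(\varepsilon_k+w)-F(\varepsilon_k)|.$$

*Case (a).* Put $b=\rho/\sigma$, so that $qb\le\alpha$. A perturbation $w$ moves the vector $(u_{kj})_j$ by at most $b$ in norm. For $p=1,2$ and fixed $v$, separating the $k$th term from the others gives
$$\mathbb E\,F_j^{(p)}(u_{kj}+v)^2\le\frac{2\sigma^2(\pi q)^{2p}}{n^2}\Big(1+\frac\kappa{q-1}\Big)\le\frac{4\sigma^2(\pi q)^{2p}}n.$$
Therefore
$$G_j:=\max_{|v|\le b}|F_j'(u_{kj}+v)|\le|F_j'(u_{kj})|+\int_{-b}^b|F_j''(u_{kj}+v)|\,dv$$
satisfies $\mathbb EG_j^2=O(\sigma^2q^2/n)$. By Cauchy–Schwarz, $\omega_k^2\le b^2\sum_jG_j^2$. Hence $\mathbb E\omega_k^2=O(\alpha^2\sigma^2)$.

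*Case (b).* So far only the values of $F_j$ at the lattice points were used. Redefine the $j$th summand to be constant within $\sigma/(4q)$ of each lattice point, linear in $r_j$ between these intervals, and constant beyond the outer ones. It is then the payoff of cash and calls with $2(q-1)$ fixed strikes.

A perturbation of norm at most $\rho$ changes at most
$$(4q\rho/\sigma)^2\le16\alpha^2\sqrt{n/\ell}$$
summands. If $\ell>n$, this number is below one, and $\omega_k=0$.

Let $\ell\le n$. Each of the $nq\le e^{2\ell}$ lattice values $F_j(v)$ is a sum of independent centred terms bounded by $\sigma/n$, with total variance at most $\sigma^2/n$. By Bernstein's inequality, with probability at least $0.9$ all these values are $O(\sigma\sqrt{\ell/n})$. Then $\omega_k=O(\alpha^2\sigma)$ for all $k$.

In both cases, (16) and Markov's inequality show that with probability at least $0.8$ the payoff $1+F$ satisfies (3) with $t_0=O(\alpha\sigma)$. Choose $\alpha$ so that this is at most $\gamma\sigma/2$. This settles case (b).

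In case (a), each summand is a continuous function of $r_j$ with limits at $0$ and $\infty$. Take increasing finite strike grids whose union is dense in $(0,\infty)$. The piecewise linear interpolants, extended by constants, converge uniformly, and a vanishing cash correction restores the budget. The events that the optimal value is at most $\gamma\sigma$ increase along these grids, and their union has probability at least $0.8$. Some fixed grid therefore gives probability at least $1/2$. □

For small $\gamma$, Theorem 4 is incompatible with (12) for $\beta=1/4$ and $\eta=1$. The powers of $n$ and $1/\rho$ in Theorem 3 thus cannot be improved in either case.

## 6. Discussion

The uncertainty set of Lutgens and Sturm was designed for estimation error, but it also limits what the optimizer can learn from the scenarios. With lognormal returns and a margin below the volatility, an unlimited supply of strikes costs no more scenarios, up to logarithms, than about one option per interval of length $\rho$ on each asset. With lattice returns the cost can be larger by a factor $n^{1/4}$, and no law with the same bounded range is worse.

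Two restrictions are needed. First, some fraction of outcomes must be excluded in (12). A zero-cost spread of calls struck beyond all perturbed scenarios is invisible to (3), but it can make the true mean square error arbitrarily large. Second, the options must be written on single assets. Arbitrary basket options approximate every continuous function on a cube. They shatter any family of points more than $\rho$ apart, and such families can be exponentially large in $n$.

Our guarantee is one-sided, so the reported error may still be conservative. We have not determined the exact powers of the logarithms, and we have not treated the stratified sampling used in the experiments of [LS02].
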